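# The Sample Complexity of Many Gaussian Clusters under Magnitude-Decaying Missingness: Three Phases in the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

MNAR-$k$-means clusters data in which an entry $x$ is missing with probability $\exp(-\lambda^*x^2)$. Its recovery guarantee concerns a fixed number $k$ of Gaussian clusters with vanishing noise. We ask how many rows any method needs when $k$ grows. The model is an equal-weight mixture of $k$ spherical Gaussians in $\mathbb R^p$, with known $\sigma$ and $\lambda^*$ and with centers at least $\Delta$ apart. The task is to locate every center within $\Delta/3$. We assume $\log_2k\le p\le k$, $1\le\lambda^*\Delta^2\le\log k$ and $\sigma^2\log k\le\Delta^2$. Put $T=2\log k/(\lambda^*\Delta^2)$ and $\rho=\sigma\sqrt p/\Delta$. We prove that the minimax sample size is $k^\gamma$, where $\gamma=\min\{1+\rho,T\}$ up to powers of $\log T$. If $\rho\le T^{-\varepsilon}$ for a fixed $\varepsilon>0$, then $\gamma$ has exact order $\log T$. Thus at constant separation, $k^{\Theta(\log\log k)}$ rows are necessary and sufficient when the noise is very small, and the requirement rises to $k^{(\log k)^{1+o(1)}}$ as the cluster radius grows. The upper bounds are attained by a minimum distance estimator, for which we claim no computational efficiency.

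## 1 Introduction

A common way to run $k$-means on an incomplete data matrix is to fit only the observed entries. This is the $k$-POD method of Chi et al. (2016). It can be inconsistent even for data missing completely at random (Terada and Guan, 2024). Data missing not at random (MNAR) are harder, because the observed entries form a biased sample. A standard model for single-cell data deletes an entry $x$ with probability $\exp(-\lambda^*x^2)$ (Pierson and Yau, 2015).

For this mechanism, Guan (2026) proposed MNAR-$k$-means, which adds to $k$-POD a penalty on the imputed values. Theorem 3.2 of that paper states that the method recovers the centers of a well-separated, equal-weight Gaussian mixture if $\sigma^2\log n\to0$ and the centers differ in every coordinate. There $k$ and $p$ are fixed, and no sample size is given. The paper asks how far its conditions can be relaxed.

For complete data, small noise makes many clusters easy. Polynomially many rows suffice when the separation $\Delta$ is a large multiple of $\sigma\sqrt{\log k}$ (Regev and Vijayaraghavan, 2017; Kwon and Caramanis, 2020). Regev and Vijayaraghavan also show that this order of separation is necessary in dimension of order $\log k$, and Qiao et al. (2022) treat lower dimensions. For data missing completely at random, Even (2026) gives statistical and computational thresholds for recovering the labels.

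Our question is also related to population recovery, in which a distribution on $k$ binary strings is learned from erased or flipped copies. At a fixed corruption rate, polynomially many samples suffice for erasures (Dvir et al., 2012; Moitra and Saks, 2013). For bit flips, Lovett and Zhang (2015) obtained $k^{O(\log\log k)}$, and De et al. (2016) improved this to a polynomial. De et al. (2017) and Polyanskiy et al. (2017) give sharp bounds for unrestricted support. These results do not settle our problem. Here the entries are real and noisy, the corruption depends on their values, and an informative entry may be seen with probability of order $1/p$.

Our aim is to find the best guarantee that any method can have under magnitude-decaying missingness as $k$ grows. Table 1 illustrates the answer. In every row of the table, $\sigma^2\log n\to0$ at the stated sample size, and complete data would need only polynomially many rows.

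| Cluster radius $\sigma\sqrt p=(\log k)^\beta$ | Minimax number of rows |
|---|---|
| $\beta<0$ | $k^{\Theta(\log\log k)}$ |
| $0\le\beta\le1$ | $k^{(\log k)^{\beta+o(1)}}$ |
| $\beta\ge1$ | $k^{(\log k)^{1+o(1)}}$ |

*Table 1: The three phases for $\lambda^*=\Delta=1$, $p=k\to\infty$ and fixed $\beta$ (Corollary 3.3).*

Our contributions, all for equal-weight spherical mixtures under Assumptions 1 and 2 below, are as follows.

- We prove a lower bound for all estimators. It is superpolynomial in $k$ whenever $\lambda^*\Delta^2=o(\log k)$, however small the noise is, and even if the centers differ in every coordinate.
- We prove an upper bound that matches it up to a constant in the exponent when the cluster radius is sufficiently small.
- We show that beyond this regime the exponent follows the ratio of cluster radius to separation, until it saturates. The two bounds agree up to powers of $\log\log k$ in the exponent.

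Section 2 gives the model and the estimator, Section 3 states the theorems, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Methodology

### 2.1 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and TV for total variation distance. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal M_\Delta$ be the family of $k$-point sets $M\subset\mathbb R^p$ whose pairwise distances are at least $\Delta$. The norms of the centers are unrestricted. The complete rows are drawn independently from
$$G_M=\frac1k\sum_{\mu\in M}\mathcal N(\mu,\sigma^2I_p).$$

**Assumption 1 (magnitude-decaying missingness).** Given the complete rows, the indicators $r_{ij}\in\{0,1\}$ are independent, and $r_{ij}=0$ with probability $\exp(-\lambda^*x_{ij}^2)$. We observe $r_{ij}$ and $r_{ij}x_{ij}$. The positive parameters $k,\Delta,\sigma,\lambda^*$ are known.

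Let $Q_M$ be the law of one incomplete row. A set of $k$ points *recovers* $M$ if every center in $M$ is within $\Delta/3$ of one of these points. By separation, this matches the two sets one to one. The *sample complexity* $n^*$ is the least $n$ for which some estimator recovers $M$ with probability at least $3/4$, for every $M\in\mathcal M_\Delta$.

The results are expressed through
$$T=\frac{2\log k}{\lambda^*\Delta^2},\qquad \rho=\frac{\sigma\sqrt p}{\Delta},\qquad \bar\rho=\min\{\rho,T\}.$$

### 2.2 Why many clusters are hard for MNAR data

We describe two obstacles informally. Both are made precise in Appendix A.

First, take centers with $d\approx\log_2k$ entries equal to $\pm a$, where the signs run over a good error-correcting code. Separation requires only $a^2\asymp\Delta^2/d$, so at small noise each such entry is seen with probability of order $1/T$. The code can be split into two halves that look the same on any $d/10$ coordinates. Only rows with more than $d/10$ observed entries distinguish the halves. For large $T$, such rows have probability at most $k^{-c\log T}$.

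Second, the law of a row depends smoothly on those entries of its center that are smaller than $\sigma$. Two sets of such centers are hard to distinguish if many of their moments agree. By spreading the centers over all $p$ coordinates, we can keep their entries below $\sigma$ up to radius $\sigma\sqrt p$. This is why $\rho$ matters even when $\sigma$ is tiny.

### 2.3 Proposed method

Let $P_\mu$ be the law of one incomplete entry whose complete value is $\mathcal N(\mu,\sigma^2)$. This entry is missing with probability
$$(1+2\lambda^*\sigma^2)^{-1/2}\exp\{-\lambda^*\mu^2/(1+2\lambda^*\sigma^2)\}.$$
Hence the density of $P_\mu$ with respect to $P_0$ is
$$f_\mu(x,r)=\exp\Big\{r\,\frac{2\mu x-\mu^2}{2\sigma^2}-(1-r)\frac{\lambda^*\mu^2}{1+2\lambda^*\sigma^2}\Big\},\tag{1}$$
and $Q_M$ has density $f_M=k^{-1}\sum_{\mu\in M}\prod_jf_{\mu_j}$ with respect to $P_0^{\otimes p}$. Up to a term free of $\mu$, the function $-2\sigma^2\log f_\mu$ is the entrywise loss of MNAR-$k$-means with the theoretical tuning of Guan (2026).

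Let $\mathcal A$ consist of the sets $\{f_M>f_{M'}\}$ with $M,M'\in\mathcal M_\Delta$, and let $\mathbb Q_n$ be the empirical law of the incomplete rows. Following Yatracos (1985), we choose $\widehat M\in\mathcal M_\Delta$ to minimize
$$\sup_{E\in\mathcal A}|Q_{\widehat M}(E)-\mathbb Q_n(E)|\tag{2}$$
up to an additive error $1/n$. Since $Q_M$ is continuous in $M$, one may restrict to rational centers to ensure measurability.

**Remark 2.1.** The estimator is classical. The work lies in bounding how close $Q_M$ and $Q_{M'}$ can be, and several tools for this come from earlier papers. The pigeonhole construction of equal moments follows Regev and Vijayaraghavan (2017). The sign identity in Lemma C.3 is the basic estimator for lossy population recovery at erasure rate $1/2$ (Dvir et al., 2012). Suppressing distant components by an auxiliary event is an idea of Lovett and Zhang (2015). The link between random grids and Laplace kernels appears in Rahimi and Recht (2007). For complete data in dimension $O(\log k)$, an exponent of the type in Lemma C.6 appears in Qiao et al. (2022).

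The main step here is to view an incomplete row as a Poisson process and to compare it with a sequence of random grids. The cost of each change of grid is controlled by the cluster radius.

## 3 Theoretical analysis

**Assumption 2.** We have $k\ge4$, $p\ge\log_2k$, $1\le\lambda^*\Delta^2\le\log k$ and $\sigma^2\log k\le\Delta^2$.

Up to a constant, the last condition is the one that makes complete data easy. For fixed $\Delta$ and $n\ge k$, it follows eventually from $\sigma^2\log n\to0$.

Our first result limits every method.

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$\log n^*\ge c\log p+c\log k\,\Big\{\log T+\frac{\bar\rho}{\log^2(2+\bar\rho)}\Big\}.$$
*The bound remains true if $\mathcal M_\Delta$ is restricted to sets whose centers differ in every coordinate.*

The term $\log T$ does not involve $\sigma$. So small noise and coordinatewise distinct centers cannot yield a uniform polynomial guarantee when $T\to\infty$, for MNAR-$k$-means or for any other method.

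Our second result shows that the lower bound is nearly attained.

**Theorem 3.2.** *Under Assumptions 1 and 2, put*
$$\Gamma=\min\Big\{T,\ (1+\rho)\log T\,\Big(1+\frac{\log T}{\log(2+1/\rho)}\Big)^8\Big\}.$$
*If $n\ge p^4k^{C\Gamma}$, then for every $M\in\mathcal M_\Delta$ the estimator (2) recovers $M$ with probability at least $3/4$.*

Comparing the two theorems gives the phase diagram.

**Corollary 3.3.** *Suppose that Assumptions 1 and 2 hold and that $p\le k$. Write $n^*=k^\gamma$.*

*(a) If $\rho\le T^{-\varepsilon}$ with $0<\varepsilon\le1$, then $c\log T\le\gamma\le C\varepsilon^{-8}\log T$.*

*(b) For every $\rho$,*
$$\frac{c\min\{1+\rho,T\}}{\log^2T}\le\gamma\le C\min\{1+\rho,T\}\log^9T.$$

*(c) For every $\rho$, we have $c\log T\le\gamma\le CT$. Thus polynomially many rows suffice if and only if $\lambda^*\Delta^2$ is of order $\log k$.*

Table 1 is the case $T=2\log k$ and $\rho=(\log k)^\beta$.

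## 4 Conclusion and discussions

Under Assumptions 1 and 2, the separation needed for a polynomial sample size is of order $\sqrt{\log k/\lambda^*}$, whatever the noise level. Below it the centers can still be recovered from quasi-polynomially many rows. The exponent then depends on the noise through the cluster radius $\sigma\sqrt p$, which the condition $\sigma^2\log n\to0$ does not control.

Three limitations remain. First, the upper bound is statistical. We give no fast algorithm for (2), and we do not show that MNAR-$k$-means attains the bound. Second, outside the regime of Corollary 3.3(a), our exponents differ by powers of $\log T$. The constants are also large, so the results describe growth rates rather than practical sample sizes. Third, the upper bound assumes equal weights and known $\sigma$ and $\lambda^*$.

## A Proof of Theorem 3.1

In all appendices we rescale the data so that $\lambda^*=1$. This leaves $T$ and $\rho$ unchanged. With $L=\log k$, Assumption 2 gives
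$$\Delta^2=2L/T,\qquad 2\le T\le2L,\qquad \sigma^2\le2/T\le1,\qquad p\sigma^2=2L\rho^2/T.\tag{3}$$

**Step 1: two preliminary facts.** Let $E\ne E'$ be subsets of a common $\Delta$-separated set, with $|E|=|E'|\le k$. Add the same distant points to both to obtain $M,M'\in\mathcal M_\Delta$. No set of $k$ points recovers both, because $M\cup M'$ has more than $k$ separated points. A successful estimator therefore forces $\mathrm{TV}(Q_M^{\otimes n},Q_{M'}^{\otimes n})\ge1/2$, and so
$$n^*\ge\frac1{2\,\mathrm{TV}(Q_M,Q_{M'})}.\tag{4}$$
Singletons $E,E'$ give $n^*\ge k/2\ge\sqrt k$. This covers the term $\log T$ when $T$ is bounded, and the term in $\bar\rho$ when $\bar\rho$ is bounded.

For $a>0$, put $\bar P=(P_a+P_{-a})/2$. By (1), $dP_{\pm a}=(1\pm\psi)\,d\bar P$, where $\psi=0$ at a missing entry and $\psi=\tanh(ax/\sigma^2)$ at an observed value $x$. We have $\int\psi\,d\bar P=0$. For $X\sim\mathcal N(a,\sigma^2)$,
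$$\int\psi^2d\bar P\le\mathbb E\big[X^2\min\{1,a^2X^2/\sigma^4\}\big]\le10a^2.\tag{5}$$
The last step uses $\mathbb EX^2\le2a^2$ if $\sigma\le a$, and $\mathbb EX^4\le10\sigma^4$ otherwise.

**Step 2: the term $\log T$.** Let $d=\lfloor\log_2k\rfloor$, so that $L\le d\le p$. Take a maximal linear code $\mathcal C\subset\mathbb F_2^d$ whose nonzero words have weight greater than $d/10$.

A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By maximality, such balls around $\mathcal C$ cover $\mathbb F_2^d$, so $|\mathcal C^\perp|\le2^{0.47d}$. The balls around $\mathcal C^\perp$ therefore do not cover $\mathbb F_2^d$. Choose $z$ such that every word of $z+\mathcal C^\perp$ has weight greater than $d/10$.

Put $a^2=5\Delta^2/(2d)$. Map $u\in\mathcal C$ to the vector $(a(-1)^{u_j})_{j\le d}$, padded with zeros. These vectors are $\Delta$-separated. Let $E$ and $E'$ be the two halves given by $\langle u,z\rangle=0$ and $\langle u,z\rangle=1$.

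On the first $d$ coordinates, the difference of the uniform mixtures over $E$ and $E'$ has $\bar P^{\otimes d}$-density
$$\frac2{|\mathcal C|}\sum_{u\in\mathcal C}(-1)^{\langle u,z\rangle}\prod_{j\le d}\big(1+(-1)^{u_j}\psi_j\big)=2\sum_{w\in z+\mathcal C^\perp}\ \prod_{j:w_j=1}\psi_j .$$
The products on the right are orthogonal, and $10a^2\le50/T$. For $T$ above an absolute constant, (5) gives
$$\mathrm{TV}(Q_M,Q_{M'})\le\big(2^d(50/T)^{d/10}\big)^{1/2}\le T^{-d/40}.$$
By (4), $\log n^*\ge cL\log T$.

**Step 3: the term in $\bar\rho$.** We first bound (1) for complex $\mu$ with $|\mu|\le\sigma$. By analytic continuation, $\int f_\mu\,dP_0=1$. Write $\zeta=\mu/\sigma$ and let $Z\sim\mathcal N(0,1)$. Since $1-e^{-x^2}\le x^2$ and $\sigma\le1$,
$$\int|f_\mu-1|^2dP_0\le\sigma^2\,\mathbb E\big[Z^2|e^{\zeta Z-\zeta^2/2}-1|^2\big]+|e^{-\mu^2/(1+2\sigma^2)}-1|^2\le C|\mu|^2 .$$
Hence $\int|f_\mu|^2dP_0\le e^{C|\mu|^2}$.

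Now let $\mu\in\mathbb R^p$ satisfy $\max_j|\mu_j|\le\sigma/2$, and expand
$$\prod_jf_{z\mu_j}=\sum_{i\ge0}z^iF_i(\mu).$$
Each $F_i(\mu)$ is a homogeneous polynomial of degree $i$ in $\mu$, with coefficients depending on the observation. Cauchy's formula on $|z|=2$ gives
$$\|F_i(\mu)\|_{L^2(P_0^{\otimes p})}\le2^{-i}e^{C\|\mu\|^2}.\tag{6}$$

Fix a small absolute constant $\epsilon>0$. We may assume that $\bar\rho$ is large, and then $L\ge\bar\rho/2$ is large too. Put
$$s=\lfloor\epsilon\bar\rho/\log\bar\rho\rfloor,\qquad d=\lfloor L/\log(16s)\rfloor .$$
Then $L/(2\log\bar\rho)\le d\le p$.

By volume comparison, a ball of radius $\sqrt d$ in $\mathbb R^d$ contains at most $7^d$ integer points. Greedy selection thus gives a $\sqrt d$-separated set of $N=(16s)^d\le k$ points in $\{1,\dots,112s\}^d$.

For each of its $2^N$ subsets, record the sum over the subset of every monomial of degree at most $sd$, including the constant monomial. There are $\binom{sd+d}{d}\le(6s)^d$ monomials, and each sum is an integer in $[0,N(112s)^{sd}]$. For large $L$,
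$$\log_2\big(1+N(112s)^{sd}\big)\le CL^3<(8/3)^d .$$
So there are fewer than $2^N$ records. Two distinct subsets therefore have the same size and the same moments up to degree $sd$.

Let $q=\lfloor p/d\rfloor\ge p/(2d)$. Embed the points in $\mathbb R^p$ by repeating every coordinate $q$ times, padding with zeros, and multiplying by $\Delta/\sqrt{qd}$. The images are $\Delta$-separated and satisfy
$$\|\mu\|\le112s\Delta,\qquad\max_j|\mu_j|\le160s\sigma/\rho\le\sigma/2 .$$
The embedding is linear, so the terms $F_i$ with $i\le sd$ cancel between the two subsets. Also $s\Delta^2\le2\epsilon L/\log\bar\rho\le4\epsilon d$. For small $\epsilon$, (6) gives
$$\mathrm{TV}(Q_M,Q_{M'})\le2^{-sd}e^{Cs^2\Delta^2}\le e^{-sd/6}.$$
By (4), $\log n^*\ge cL\bar\rho/\log^2\bar\rho$.

**Step 4: the term $\log p$.** Let one center be $a\epsilon'$, where $a=\Delta/\sqrt p$ and $\epsilon'\in\{\pm1\}^p$. Fix the other centers far from the origin.

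On success, the estimated center nearest the origin has at most $p/9$ wrong signs. So the expected number of wrong signs is at most $\frac34\cdot\frac p9+\frac p4=\frac p3$.

By (5) and convexity, flipping one sign changes $Q_M$ by at most $20a^2$ in squared Hellinger distance. Assouad's lemma therefore bounds the worst-case expected number of wrong signs below by $\frac p2(1-\sqrt{20na^2})$. Hence $n^*\ge p/(180\Delta^2)$. Since $\Delta^2\le k\le2n^*$ and $n^*\ge2$, we obtain $\log n^*\ge c\log p$.

Averaging the bounds of Steps 2–4 proves the inequality.

For the last assertion, dilate $M\cup M'$ slightly in Steps 1–3, and then perturb its points so that they differ in every coordinate. Since $\sigma>0$, the total variation distance changes by an arbitrarily small amount. In Step 4, choose the fixed centers with distinct coordinates, none equal to $\pm a$. ∎

## B Proof of Theorem 3.2

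**Step 1: reduction to a separation bound.** We use two standard results.

- If membership in a class of sets with $w$ real parameters can be decided by $t$ arithmetic operations, comparisons and exponentials, then its VC dimension is at most $Ct^2w^2$ (Anthony and Bartlett, 1999, Theorem 8.14).
- For a class of VC dimension $d$, the expected uniform deviation of the empirical law is at most $C\sqrt{d/n}$ (Devroye and Lugosi, 2001, Chapters 3–4).

By (1), the first result applies to $\mathcal A$ with $t,w\le Ckp$. The definition of $\widehat M$ then gives
$$\mathbb E\,\mathrm{TV}(Q_{\widehat M},Q_M)\le2\,\mathbb E\sup_{E\in\mathcal A}|\mathbb Q_n(E)-Q_M(E)|+\frac1n\le\frac{C(kp)^2}{\sqrt n}.$$
By Markov's inequality, it suffices to prove that whenever $M,M'\in\mathcal M_\Delta$ and $M'$ does not recover $M$,
$$\eta:=\mathrm{TV}(Q_M,Q_{M'})\ge k^{-C\Gamma}.\tag{7}$$

Fix such a pair, and a center $b\in M$ farther than $\Delta/3$ from $M'$. List the centers of both sets as $\mu_0=b,\mu_1,\dots,\mu_{2k-1}$, and write
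$$v=G_M-G_{M'}=\sum_lw_l\,\mathcal N(\mu_l,\sigma^2I_p).$$
Then $w_l=\pm1/k$, $w_0=1/k$, and $\|\mu_l-b\|\ge\Delta/3$ for $l\ne0$.

Let $U$ be a possibly randomized statistic of one incomplete row, and let $\mathbb E_x$ denote expectation given the complete row $x$. The measure $|Q_M-Q_{M'}|$ has mass $2\eta$ and is at most $Q_M+Q_{M'}$. Cauchy–Schwarz therefore gives
$$\Big|\int\mathbb E_xU\,dv(x)\Big|\le2\sqrt\eta\,\sup_x(\mathbb E_xU^2)^{1/2}.\tag{8}$$

**Step 2: random grids.** On $\Omega=\{1,\dots,p\}\times\mathbb R$, let $m$ be the measure with density
$$\omega_j(u)=\min\{|u|,|u-b_j|\}.$$
We ignore null sets. For $x\in\mathbb R^p$, define
$$S(x)=\{(j,u):u\text{ lies between }0\text{ and }x_j\},\qquad D(x)=S(x)\triangle S(b),\qquad V(x)=m(D(x)).$$
Thus $D(x)$ consists of the intervals between $b_j$ and $x_j$. The set $\{\omega_j\le z\}$ has length at most $4z$, so an interval of length $\ell$ has mass at least $\ell^2/8$. Hence
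$$V(x)\ge\|x-b\|^2/8.\tag{9}$$

Let $\Xi_\tau$ be a Poisson process on $\Omega$ with intensity $\tau m$. We repeatedly use the identity
$$\mathbb E\prod_{\xi\in\Xi_\tau}(1+\phi(\xi))=\exp\Big(\tau\int\phi\,dm\Big),\qquad\phi\in L^1(m).\tag{10}$$

The points of a locally finite set $\Xi\subset\Omega$ cut each axis into intervals, and so cut $\mathbb R^p$ into boxes, which we call cells. Two points $x,y$ share a cell exactly when $\Xi$ misses $S(x)\triangle S(y)$. For an absolutely continuous signed measure $g$, let $g[\Xi]$ be the sequence of its cell masses. Put
$$\kappa=\frac1{3200},\qquad v_\tau=e^{-\kappa\tau V}v,\qquad\Phi(\tau)=\mathbb E\big\|v_\tau[\Xi_\tau]\big\|_1\le2 .$$

Lemma C.2 bounds $\Phi$ from below on a fine grid. Lemma C.5 bounds it from above, in terms of $\eta$, on a coarse grid. It remains to connect the two grids.

**Step 3: iteration.** Lemma C.6 gives $\eta\ge k^{-CT}$ for every $\rho$. If $\rho>T$, then $\Gamma\ge cT$, and (7) follows. So assume $\rho\le T$.

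Put $\tau_i=(3/4)^iT/(1+\rho)$, and let $J$ be the first index with $\tau_J\le\kappa/5$. Since $2/3\le\tau_0\le T$, we have $\tau_J\ge\kappa/10$ and $J\le C\log T$.

Lemmas C.3 and C.4 give, for any $\alpha_i\in(0,1)$,
$$\Phi(\tau_i)\le2k\exp\big(C\,8^{1/\alpha_i}\tau_ip\sigma^2\big)\,\Phi(\tau_{i+1})^{1-\alpha_i}.\tag{11}$$
Let $j_0=\log(2+1/\rho)$, and choose $1/\alpha_i=2+(i+j_0)/8$. Since $8^{1/8}<4/3$, (3) gives
$$8^{1/\alpha_i}\tau_ip\sigma^2\le64\,(2+1/\rho)\,\frac{2L\rho^2}{1+\rho}\le256L\rho .$$

Put $\ell_i=\log(2/\Phi(\tau_i))\ge0$. By Lemma C.2 and (11),
$$\ell_0\le CL(1+\rho),\qquad\ell_{i+1}\le\Big(1+\frac8{8+i+j_0}\Big)\big(\ell_i+CL(1+\rho)\big).$$
The product of the first $J$ multipliers is at most
$$\exp\Big(\sum_{i<J}\frac8{8+i+j_0}\Big)\le(1+J/j_0)^8 .$$
Therefore $\ell_J\le CL(1+\rho)(J+1)(1+J/j_0)^8$.

Finally, Lemma C.5 gives $\log(1/\eta)\le C(\ell_J+L+p\sigma^2)$, and $p\sigma^2\le2L\rho$ by (3). Together with Lemma C.6, this proves (7). ∎

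## C Other lemmas and proofs

We keep the notation of Appendix B. We also use the Gaussian identity
$$\int e^{-t\|x-b\|^2}d\mathcal N(\mu,\varsigma^2I_p)=(1+2t\varsigma^2)^{-p/2}\exp\Big(-\frac{t\|\mu-b\|^2}{1+2t\varsigma^2}\Big),\qquad t\ge0.\tag{12}$$

**Lemma C.1 (exponential sums).** *Let $F(s)=\sum_lc_le^{-s\|\mu_l-b\|^2}$, where $\sum_l|c_l|\le2$ and $c_0\ge1/(8k^2)$. For every $s_0>0$,*
$$\max_{s_0\le s\le2s_0}|F(s)|\ge\exp\Big\{-C\Big(L+\frac{L^2}{s_0\Delta^2}\Big)\Big\}.$$

*Proof.* Put $a=s_0\Delta^2/9$ and $\ell=\log(64k^2)$. If $a\ge\ell$, then $F(s_0)\ge c_0-2e^{-\ell}\ge1/(16k^2)$.

Otherwise let $N=\lceil\ell^2/a\rceil\ge a$. Let $P(u)=\sum_ip_iu^i$ be the Chebyshev polynomial of degree $N$ evaluated at $2e^{a/N}u-1$. Then $|P|\le1$ on $[0,e^{-a/N}]$, and
$$P(1)\ge\tfrac12\big(1+2\sqrt{a/N}\big)^N\ge\tfrac12e^{\sqrt{aN}}\ge32k^2 .$$
The three-term recurrence gives $\sum_i|p_i|\le14^N$. With $d_l=\|\mu_l-b\|^2$,
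$$\sum_{i=0}^Np_iF\big(s_0(1+i/N)\big)=\sum_lc_le^{-s_0d_l}P(e^{-s_0d_l/N})\ge4-2 .$$
So the maximum is at least $14^{-N}$. ∎

**Lemma C.2 (the fine grid).** *For $\tau=T/(1+\rho)$, we have $\Phi(\tau)\ge e^{-CL(1+\rho)}$.*

*Proof.* Apply Lemma C.1 with $c_l=w_l$ and $s_0=\kappa\tau$, and let $s$ attain the maximum. By (3), $t=s/(1-2s\sigma^2)$ lies in $[\kappa\tau,4\kappa\tau]$. By (12) and (3),
$$\Big|\int e^{-t\|x-b\|^2}dv\Big|\ge e^{-tp\sigma^2}|F(s)|\ge e^{-CL(1+\rho)}.\tag{13}$$

Define
$$\phi(j,u)=\frac{2t|u-b_j|}{\tau\,\omega_j(u)}\ge\kappa,\qquad\Psi(x)=\prod_{\xi\in\Xi_\tau\cap D(x)}\big(1+\kappa-\phi(\xi)\big).$$
The function $\Psi$ is constant on cells. We have $\int_{D(x)}\phi\,dm=(t/\tau)\|x-b\|^2$, so (10) gives
$$\mathbb E\Psi(x)=e^{\kappa\tau V(x)-t\|x-b\|^2}.$$

The integral of $\omega_j^{-1/2}\le|u|^{-1/2}+|u-b_j|^{-1/2}$ between $b_j$ and $x_j$ is at most $5|x_j-b_j|^{1/2}$. Since $t/\tau\le1/800$,
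$$2\int_{D(x)}\phi^{3/2}dm\le10\,(2t/\tau)^{3/2}\|x-b\|^2\le\int_{D(x)}\phi\,dm .$$
Use $|1-z|^{3/2}\le1-z+2z^{3/2}$ with $z=\phi-\kappa\ge0$. Then (10) gives $\mathbb E|\Psi(x)|^{3/2}\le e^{\kappa\tau V(x)}$.

Summing over cells $I$ and applying Hölder's inequality,
$$\Big|\int e^{-t\|x-b\|^2}dv\Big|=\Big|\mathbb E\sum_I\Psi(I)v_\tau(I)\Big|\le\Phi(\tau)^{1/3}\Big(\int\mathbb E|\Psi|^{3/2}\,d|v_\tau|\Big)^{2/3}\le2\,\Phi(\tau)^{1/3}.$$
Combine this with (13). ∎

**Lemma C.3 (thinning).** *For every $\tau>0$, we have $\mathbb E\|v_\tau[\Xi_\tau]\|_\infty\le\Phi(3\tau/4)$.*

*Proof.* Condition on $\Xi_\tau$, and fix a point $y$ inside a cell $I$. Form $\Xi'$ by keeping each point of $\Xi_\tau$ independently with probability $1/2$. Let $\Xi''$ be an independent Poisson process of intensity $\tau m/4$. The function
$$x\mapsto(-1)^{|\Xi'\cap(S(x)\triangle S(y))|}\,(1-\kappa)^{|\Xi''\cap D(x)|}$$
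has conditional mean $\mathbf 1_I(x)e^{-\kappa\tau V(x)/4}$. It is bounded by one and is constant on the cells of $\Xi'\cup\Xi''$. Integrating it against $v_{3\tau/4}$ gives
$$|v_\tau(I)|\le\mathbb E\big[\|v_{3\tau/4}[\Xi'\cup\Xi'']\|_1\ \big|\ \Xi_\tau\big].$$
The right side does not depend on $I$. Unconditionally, $\Xi'\cup\Xi''$ is Poisson with intensity $3\tau m/4$. ∎

**Lemma C.4 (few cells carry the mass).** *Let $0<\tau\le T$, $0<\tau'\le3\tau$, $0<\varsigma^2\le2\sigma^2$ and $0<\alpha<1$. Suppose that a signed measure $g$ satisfies*
$$|g|\le e^{-\kappa\tau V}\sum_l\mathcal N(\mu_l,\varsigma^2I_p).$$
*Then*
$$\mathbb E\|g[\Xi_{\tau'}]\|_1\le2k\exp\big(C\,8^{1/\alpha}\tau p\sigma^2\big)\,\big(\mathbb E\|g[\Xi_{\tau'}]\|_\infty\big)^{1-\alpha}.$$

*Proof.* Put $\nu_l=\mathcal N(\mu_l,\varsigma^2I_p)$ and $R_l=\|\mu_l-b\|$. Since $\tau\varsigma^2\le4$, (9) and (12) give $\int e^{-2\kappa\tau V}d\nu_l\le e^{-\kappa\tau R_l^2/8}$. By Cauchy–Schwarz, every cell $I$ satisfies
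$$|g(I)|\le\sum_le^{-\kappa\tau R_l^2/16}\,\nu_l(I)^{1/2}.$$

On axis $j$, assign to each interval not containing $\mu_{lj}$ its endpoint $u$ nearest to $\mu_{lj}$. Distinct intervals receive distinct endpoints, and the interval has probability at most $\exp\{-(u-\mu_{lj})^2/(2\varsigma^2)\}$. Put
$$\phi_l(j,u)=\exp\{-\alpha(u-\mu_{lj})^2/(4\varsigma^2)\}.$$
Because $\nu_l$ is a product measure and $z\mapsto z^\alpha$ is subadditive,
$$\sum_I|g(I)|^\alpha\le\sum_lW_l,\qquad W_l=e^{-\alpha\kappa\tau R_l^2/16}\prod_{\xi\in\Xi_{\tau'}}(1+\phi_l(\xi)).$$

The bound $\omega_j(u)\le|\mu_{lj}-b_j|+|u-\mu_{lj}|$ gives
$$\int\phi_l\,dm\le\frac C\alpha\big(\sigma\sqrt p\,R_l+p\sigma^2\big).$$
By convexity, $(1+\phi_l)^{1/\alpha}\le1+2^{1/\alpha}\phi_l$. Hence (10) gives
$$\alpha\log\mathbb EW_l^{1/\alpha}\le-\frac{\alpha\kappa\tau R_l^2}{16}+C\,2^{1/\alpha}\tau\big(\sigma\sqrt p\,R_l+p\sigma^2\big)\le C\,8^{1/\alpha}\tau p\sigma^2 .$$
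In the last step we maximized over $R_l$ and used $1/\alpha\le2^{1/\alpha}$.

Finally, $\|g[\Xi_{\tau'}]\|_1\le\|g[\Xi_{\tau'}]\|_\infty^{1-\alpha}\sum_lW_l$. Take expectations and apply Hölder's inequality to each of the $2k$ terms. ∎

**Lemma C.5 (the coarse grid).** *If $\kappa/10\le\tau\le\kappa/5$, then $\Phi(\tau)\le Ck\,e^{Cp\sigma^2}\eta^c$.*

*Proof.* **An incomplete row simulates a Poisson process.** Consider a Poisson process of intensity $2|u|\,du$ on $S(x)$. It has no point on axis $j$ with probability $e^{-x_j^2}$, which is the probability that $x_j$ is missing. So we can simulate it from the incomplete row. Leave each missing axis empty, and on each observed axis draw the process conditioned to be nonempty.

Since $\omega_j(u)\le|u|$, thinning yields two processes $\Pi_1,\Pi_2$. Given $x$, they are independent and Poisson with intensity $m$ on $S(x)$. Inequality (8) applies to any function of them.

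**Suppressing distant components.** Split $D(x)$ into
$$H(x)=S(b)\setminus S(x),\qquad A(x)=S(x)\setminus S(b),$$
with masses $h(x)$ and $a(x)$, so that $V=h+a$.

On axis $j$, the set $H(y)$ is an interval with endpoint $b_j$. Call its mass $h_j(y)$. The density $\omega_j$ is 1-Lipschitz and vanishes at $b_j$, so $\omega_j\le\sqrt{2h_j(y)}$ on this interval. The part of the interval outside $H(x)$ has length at most $|x_j-y_j|$. Therefore
$$m(H(y)\setminus H(x))\le\|x-y\|\sqrt{2h(y)}.\tag{14}$$
Exchanging $x$ and $y$ gives $h(x)\le h(y)+\|x-y\|\sqrt{2h(x)}$, and hence
$$h(x)\le2h(y)+2\|x-y\|^2.\tag{15}$$

By Lemma C.6, $\eta>0$. Put $\theta=\frac1{16}\log(1/\eta)$, and call $l$ *distant* if $h(\mu_l)>\theta$. Let $B$ be the event that $|\Pi_1\cap H(\mu_l)|>h(\mu_l)/2$ for every distant $l$. Put $\pi(x)=\Pr(B\mid x)$.

The count $|\Pi_1\cap H(\mu_l)|$ is Poisson with mean $m(H(\mu_l)\setminus H(x))$. This mean is at least $h(\mu_l)-h(x)$. By (14), it is at most $h(\mu_l)/6+3\|x-\mu_l\|^2$. Markov's inequality, applied to $2^{-\text{count}}$ and to $2^{\text{count}}$, gives
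$$1-\pi(x)\le2k\,e^{-\theta/7+h(x)/2},\tag{16}$$
$$\pi(x)\le e^{-h(\mu_l)/6+3\|x-\mu_l\|^2}\quad\text{for distant }l.\tag{17}$$

Since $1-\pi\le(1-\pi)^{2\kappa\tau}$, (16) implies
$$\int(1-\pi)\,d|v_\tau|\le4k\,e^{-2\kappa\tau\theta/7}\le4k\,\eta^c.\tag{18}$$

For distant $l$, combine (15) with (17) and $\pi\le\pi^{72\tau}$. For the other $l$, use (15) alone. In both cases,
$$\pi(x)e^{6\tau h(x)}\le e^{12\tau\theta+228\tau\|x-\mu_l\|^2}\le e^{\theta+\|x-\mu_l\|^2/4}.$$
Put $\Lambda=e^{\theta+p\sigma^2}$ and $\varsigma^2=\sigma^2/(1-\sigma^2/2)\le2\sigma^2$. Absorbing the last factor into each Gaussian density gives
$$\pi e^{6\tau h}|v|\le\Lambda\sum_l|w_l|\,\mathcal N(\mu_l,\varsigma^2I_p).\tag{19}$$

**Bounding the squared cell masses.** Let $g=\pi e^{3\tau h-\kappa\tau a}v$. Points $x,y$ share a cell of $\Xi_{3\tau}$ with probability $e^{-3\tau m(D(x)\triangle D(y))}$. Moreover,
$$m(D(x)\triangle D(y))=V(x)+V(y)-2m(H(x)\cap H(y))-2m(A(x)\cap A(y)),$$
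and $m(H(x)\cap H(y))=h(y)-m(S(x)\cap H(y))$. It follows that
$$\mathbb E\|g[\Xi_{3\tau}]\|_2^2=\int\pi(y)\,e^{6\tau h(y)-(3+\kappa)\tau a(y)}\Big[\int\pi(x)\exp\Big(\int_{S(x)}\phi_y\,dm\Big)dv(x)\Big]dv(y),$$
where
$$\phi_y=-6\tau\mathbf 1_{H(y)}+6\tau\mathbf 1_{A(y)}-(3+\kappa)\tau\mathbf 1_{\Omega\setminus S(b)}.$$

The inner integrand equals $\mathbb E_xU$ for $U=\mathbf 1_B\prod_{\xi\in\Pi_2}(1+\phi_y(\xi))$. We have $0\le\phi_y\le3\tau$ on $A(y)$, and $-1\le\phi_y\le0$ elsewhere. Since $9\tau\le2\kappa$,
$$\mathbb E_xU^2\le e^{(6\tau+9\tau^2)a(y)}\le e^{2(3+\kappa)\tau a(y)}.$$
By (8) and (19),
$$\mathbb E\|g[\Xi_{3\tau}]\|_2^2\le2\sqrt\eta\int\pi e^{6\tau h}\,d|v|\le4\Lambda\sqrt\eta .$$
In particular, $\mathbb E\|g[\Xi_{3\tau}]\|_\infty\le2\Lambda\eta^{1/4}$.

We have $|g|\le e^{-\kappa\tau V}\pi e^{6\tau h}|v|$. By (19), Lemma C.4 applies to $g/\Lambda$. With $\alpha=1/2$, it gives
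$$\mathbb E\|g[\Xi_{3\tau}]\|_1\le Ck\,e^{Cp\sigma^2}\Lambda\,\eta^{1/8}\le Ck\,e^{Cp\sigma^2}\eta^{1/16}.\tag{20}$$

**Returning to $v_\tau$.** Write $\Xi_{3\tau}=\Xi_\tau\cup\Xi''$, where $\Xi''$ is independent of $\Xi_\tau$ and has intensity $2\tau m$. For $z=-(1+\kappa)/2$, the function $z^{|\Xi''\cap H(x)|}$ is bounded by one and is constant on the cells of $\Xi_{3\tau}$. Its mean is $e^{-(3+\kappa)\tau h(x)}$.

Since $\pi v_\tau=e^{-(3+\kappa)\tau h}g$, we obtain
$$\mathbb E\|(\pi v_\tau)[\Xi_\tau]\|_1\le\mathbb E\|g[\Xi_{3\tau}]\|_1 .$$
Adding (18) and (20) completes the proof. ∎

**Lemma C.6 (a bound for every radius).** *For every $\rho$, we have $\eta\ge k^{-CT}$.*

*Proof.* **Comparison with Gaussian noise.** Let $G$ be a bounded measurable function on $\mathbb R$, and put $\bar G(x)=\mathbb EG(x+Z)$ with $Z\sim\mathcal N(0,1)$. Define the inverse-probability-weighted statistic
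$$U=\bar G(0)+r\,\frac{\bar G(x)-\bar G(0)}{1-e^{-x^2}},$$
where the second term is zero if $r=0$. Then $\mathbb E_xU=\bar G(x)$, and for $x\ne0$,
$$\operatorname{Var}_xU=\frac{(\bar G(x)-\bar G(0))^2}{e^{x^2}-1}\le\operatorname{Var}G(x+Z).$$
This is the Hammersley–Chapman–Robbins inequality, since $e^{x^2}-1$ is the $\chi^2$ divergence between $\mathcal N(0,1)$ and $\mathcal N(x,1)$. At $x=0$ the variance is zero.

Thus the linear map $G\mapsto U$ preserves the mean and does not increase the second moment, for every $x$. Apply it one coordinate at a time to a function on $\mathbb R^p$ bounded by one. By (8), $v*\mathcal N(0,I_p)$ has $L^1$ norm at most $2\sqrt\eta$. Since $\sigma\le1$, a further convolution gives
$$\Big\|\sum_lw_l\,\mathcal N(\mu_l,2I_p)\Big\|_{L^1}\le2\sqrt\eta.\tag{21}$$
This statement is invariant under translation, so we may now take $b=0$.

**Suppressing distant components.** By adding and subtracting independent noise, split $Y\sim\mathcal N(\mu,2I_p)$ into independent vectors $Y_1,Y_2\sim\mathcal N(\mu,4I_p)$. Let $B$ be the event that $\langle Y_1,\mu_l\rangle\le\|\mu_l\|^2/2$ for every $l$ with $\|\mu_l\|^2\ge32\log(4k)$. Let $\pi_l$ be its probability under $\mu_l$. The Gaussian tail bound gives
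$$\pi_0\ge1/2,\qquad\pi_l\le4k\,e^{-\|\mu_l\|^2/32}\quad\text{for all }l.$$

Put $g_l=w_l\pi_l$, and let $0\le s\le1/64$. Under $\mu_l$, the statistic
$$\mathbf 1_B\exp\big(2s\langle\mu_{l'},Y_2\rangle-8s^2\|\mu_{l'}\|^2\big)$$
has mean $\pi_le^{2s\langle\mu_l,\mu_{l'}\rangle}$. Its second moment is
$$\pi_l\,e^{4s\langle\mu_l,\mu_{l'}\rangle+16s^2\|\mu_{l'}\|^2}\le4k\,e^{\|\mu_{l'}\|^2/16}.$$
By (21) and Cauchy–Schwarz,
$$\Big|\sum_lg_le^{2s\langle\mu_l,\mu_{l'}\rangle}\Big|\le4k^{1/2}\eta^{1/4}e^{\|\mu_{l'}\|^2/32}.$$
Multiplying by $|g_{l'}|$ and summing over $l'$ gives
$$\sum_{l,l'}g_lg_{l'}e^{2s\langle\mu_l,\mu_{l'}\rangle}\le32k^{3/2}\eta^{1/4}.\tag{22}$$

**Using the rank.** The matrix $(e^{s\langle\mu_l,\mu_{l'}\rangle})_{l,l'}$ is positive semidefinite, so it is the Gram matrix of vectors $z_l\in\mathbb R^{2k}$. The left side of (22) is the squared Frobenius norm of $K=\sum_lg_lz_lz_l^\top$. Hence, for $0\le s\le1/64$,
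$$\Big|\sum_lg_le^{s\|\mu_l\|^2}\Big|=|\operatorname{tr}K|\le\sqrt{2k}\,\|K\|_F\le8k^{5/4}\eta^{1/8}.$$

Apply Lemma C.1 with $s_0=1/128$ and $c_l=g_le^{\|\mu_l\|^2/64}/(4k)$. These coefficients satisfy $\sum_l|c_l|\le2$ and $c_0\ge1/(8k^2)$. The last display bounds $|F|$ by $2k^{1/4}\eta^{1/8}$ on $[s_0,2s_0]$. Therefore
$$\log(1/\eta)\le C(L+L^2/\Delta^2)\le CLT.\qquad∎$$
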